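\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{mdframed}
\usepackage{fullpage,palatino}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mean}{\bm{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Distributed Gaussian Mean Testing on Undirected Networks:\\ near-optimal bounds from pairwise flows}
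\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian mean testing when the users are the nodes of an arbitrary known undirected network. User $k$ holds $m_k$ samples from $\mathcal{G}(\mean,\mathbb{I}_d)$, each link has its own bit budget and delay, and a referee must tell $\mean=\bm{0}$ from $\|\mean\|_2\ge\eps$ by a deadline. Let $\lambda(j,k)$ be the maximum flow between users $j$ and $k$ along paths whose delay is at most the deadline. We show that testing is possible if and only if
\[
\sum_{j,k} m_jm_k\min\bigl(\lambda(j,k),d\bigr)\gtrsim d^2/\eps^4,
\]
up to polylogarithmic factors in the budgets and the deadline. The sum runs over the users who can reach the referee in time. The lower bound allows unrestricted interaction and shared randomness, and the protocol needs no shared randomness. As a consequence, we determine the round complexity of the problem in the CONGEST model on every known graph, up to polylogarithmic factors and a constant factor in $\eps$. The main tool is a substitute for the Gomory--Hu tree that applies to flows of bounded delay.
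\end{abstract}

\section{Introduction}

Suppose you look after the instruments that listen for rockbursts in a deep mine. Hardly any of them can talk to the control room directly. Instruments in one gallery share a fast cable, neighbouring galleries are joined by a slow one, and a single old line runs up the shaft. A warning sign is too faint for any one instrument to notice, so readings must be compared along the way, and this must happen before the warning is useless. You have a complete map of the cables, and you would like to read off from it what you can detect.
\begin{mdframed}\itshape
Given a network, with its samples, link budgets and delays, how weak a signal can it detect in the time available?
\end{mdframed}
Canonne and Nimitt~\cite{CN26} asked how unequal sample sizes and unequal message lengths combine in Gaussian mean testing. They gave sufficient conditions for the case where each user has a direct line to the referee. We show that a single formula answers the question on every undirected network, in both directions, up to polylogarithmic factors in the network's resources.

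\paragraph{Problem Statement.}
The network is a connected simple graph $G=(V,E)$ on $n\ge2$ users, one of whom is the referee $r$. Link $e$ has an integer \emph{budget} $\ell_e\ge1$ and an integer \emph{delay} $\tau_e\ge1$. User $k$ holds $m_k\ge0$ samples from the Gaussian $\mathcal{G}(\mean,\mathbb{I}_d)$, all samples being independent. Everything except $\mean$ is known to everyone.

An \emph{$(\bm\ell,T)$-protocol} runs at times $0,1,\dots,T$, where $T\ge1$. At time $t$, each user may place a binary string on each incident link $e$, and the string arrives at time $t+\tau_e$. It may depend on the user's samples, on coins, and on everything the user has received by time $t$. In every execution, the strings placed on $e$ have total length at most $\ell_e$. Silence is free and may carry information. At time $T$ the referee accepts or rejects. The protocol \emph{tests at distance $\eps>0$} if it accepts with probability at least $9/10$ when $\mean=\bm0$, and rejects with probability at least $9/10$ whenever $\|\mean\|_2\ge\eps$.

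For $j\ne k$, let $\lambda_T(j,k)$ be the largest value of a fractional flow from $j$ to $k$, with capacities $\ell_e$, that uses only paths of total delay at most $T$. Set $\lambda_T(k,k):=\infty$. Let $V_T$ be the set of users within delay $T$ of the referee, and define
\[
\Lambda(\bm\ell,T):=\sum_{j,k\in V_T}m_jm_k\min\bigl(\lambda_T(j,k),d\bigr),
\qquad w:=\lceil\log_2(8ndT)\rceil .
\]
The quantity $\Lambda$ is nondecreasing in the budgets and in the deadline.

\paragraph{Our results.}
In the statements below, $C$ is a sufficiently large absolute integer constant.

\begin{theorem}[Necessity]\label{thm:lower}
If some $(\bm\ell,T)$-protocol tests at distance $\eps$, even with unlimited public coins, then
\[
\Lambda\bigl(Cw^{10}\bm\ell,\;Cw^3T\bigr)\ge \frac{d^2}{\eps^4}.
\]
\end{theorem}

\begin{theorem}[Sufficiency]\label{thm:upper}
There is a private-coin $(Cw^3\bm\ell,\,Cw^3T)$-protocol that tests at distance $\eps$ whenever
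\[
\Lambda(\bm\ell,T)\ge C\cdot\frac{d^2}{\eps^4}.
\]
\end{theorem}

Thus each pair of samples is worth the flow between the users holding them, capped at $d$. Each flow is computed as if its pair had the network to itself: when many pairs share a bottleneck, every one of them is credited with its full capacity. The position of the referee matters only through $V_T$. With a generous deadline, the flows become ordinary minimum cuts.

\begin{corollary}[Minimum cuts]\label{cor:cuts}
Suppose that $T\ge Cw^3\sum_e\tau_e$, that $\ell_e\ge Cw^3$ for all $e$, and that some user holds a sample. Let $\lambda(j,k)$ be the minimum cut between $j$ and $k$, with $\lambda(k,k)=\infty$. The infimum $\eps_\star$ of the distances at which an $(\bm\ell,T)$-protocol can test satisfies
\[
\Omega(w^{-5})\;\le\;\frac{\eps_\star^2}{d}\cdot\sqrt{\sum_{j,k\in V}m_jm_k\min\bigl(\lambda(j,k),d\bigr)}\;\le\;O(w^{3/2}),
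\]
with or without public coins.
\end{corollary}

On a star with the referee at the centre and budgets $\ell_k$, the minimum cut between two leaves is $\min(\ell_j,\ell_k)$. For $n$ leaves, each with $m$ samples and $\ell\le d$ bits, the corollary gives $\eps_\star^2\approx d/(m\sqrt{nd+n^2\ell})$. Up to the logarithms, this is the public-coin rate of~\cite{SVZ23}.

Next consider the CONGEST model with known topology. All delays are $1$, and link $e$ carries $b_e\ge1$ bits per round in each direction.

\begin{corollary}[Rounds on every graph]\label{cor:rounds}
Let $T_\star$ be the least $T\ge1$ with $\Lambda(T\bm b,T)\ge d^2/\eps^4$. If there is none, no protocol tests at distance $\eps$. Otherwise, testing at distance $\eps$ requires $\Omega\bigl(T_\star/\log^{10}(ndT_\star)\bigr)$ rounds, even with public coins, and $O\bigl(T_\star\log^5(ndT_\star)\bigr)$ rounds suffice to test at distance $C\eps$ with private coins.
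\end{corollary}

For example, take a large enough square grid with one sample per user and one bit per link per round. For $\eps\le1$, the round complexity is $d^{2/5}/\eps^{4/5}+d^{1/4}/\eps$ up to polylogarithmic factors (Remark~\ref{rem:grid}).

The difficulty in Theorem~\ref{thm:lower} is that each pair of users has its own bottleneck, and these bottlenecks overlap. Without a deadline, a Gomory--Hu tree~\cite{GH61} arranges them so that they do not cross. Flows of bounded delay are not described by such a tree. Theorem~\ref{thm:packing} replaces it: all poorly connected pairs are separated by polylogarithmically many families of disjoint, cheap moving cuts. This leads to a dimension-free bound on how well the output of any protocol can correlate with the inner products of the users' data (Theorem~\ref{thm:leveltwo}).

We have not optimized the powers of $w$. Directed links, broadcast channels and unknown topologies are not covered. In particular, two-way links let the referee distribute a seed, so our results do not address the trade-off between coins and samples that~\cite{CN26} study for one-way messages.

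\paragraph{Related work.}
Gaussian mean testing with simultaneous messages was studied by Acharya, Canonne and Tyagi~\cite{ACT20}. Szab\'o, Vuursteen and van Zanten~\cite{SVZ23} found the rates for identical users, up to constants. Canonne and Nimitt~\cite{CN26} gave protocols for unequal users and few shared coins. Our protocol uses their randomized Hadamard transform, whose seed is short enough to be sent through the network. All of these works concern the star.

On general graphs, Fischer, Meir and Oshman~\cite{FMO18} gave CONGEST algorithms for uniformity testing. Xu and Raginsky~\cite{XR17} proved cut-based lower bounds for computing functions of random inputs, and Deshmukh et al.~\cite{DLVV19} optimized flows of quantized observations towards a fusion centre. To our knowledge, no earlier paper gives nearly matching bounds for Gaussian mean testing on general topologies.

For worst-case inputs, topology-dependent bounds based on timed flows and tree packings appear in~\cite{CLLR17}. Haeupler, Wajc and Zuzic~\cite{HWZ21} obtained algorithms that are near-optimal on every known graph, for problems such as minimum spanning tree. Corollary~\ref{cor:rounds} is a statistical result of this kind. Moving cuts and their two-party simulation come from~\cite{DHK+12,HWZ20}. We need a version with many parties, in which every party has its own cost bound. Uncrossing ordinary cuts into disjoint cheap parts is known from min-max partitioning~\cite{ST04}. We also use the exponential shifts of~\cite{MPX13}, a sparsification of Steiner forests in the spirit of~\cite{AAB04}, and multiplicative weights~\cite{PST95}.

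Our two-party inequality (Lemma~\ref{lem:two}) is an infinitesimal form of a bound of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS19}, and we give it a direct proof. Conditional variance is also the measure of progress in~\cite{BGW20,SY26}. The curvature of the power function, with which our lower bound concludes, is a classical criterion for local tests~\cite{Isa51}.

\section{Preliminaries}

\paragraph{Notation.}
We write $x_+=\max(x,0)$ and $\supp g=\{v:g(v)\ne0\}$. The operator norm is $\|\cdot\|_{\rm op}$, and $\Ent$ is Shannon entropy in nats. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Note that $w\ge3+\log_2(nd)$.

\paragraph{Simplification.}
The sum of the samples of user $k$, divided by $\sqrt{m_k}$, is
\[
X_k=\sqrt{m_k}\,\mean+Z_k,\qquad Z_k\sim\mathcal{G}(\bm0,\mathbb{I}_d).
\]
If $m_k=0$, the user draws $X_k=Z_k$ privately. Given $X_k$, the law of the samples does not depend on $\mean$, so the user can regenerate them with private coins. We therefore take $X_k$ to be the user's input.

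We quote two results.

\begin{lemma}[{\cite[Section 3]{CN26}}]\label{lem:brht}
Let $L\le d$ be powers of two. There is a random orthogonal $d\times d$ matrix $R$, the $(d,L)$-BRHT, which is determined by at most $4\log_2(d/L)$ random bits and satisfies, for every $\mean\in\R^d$,
\[
\Pr\left[\sum_{i=1}^L(R\mean)_i^2\ge\frac{L}{100d}\|\mean\|_2^2\right]\ge\frac8{25}.
\]
\end{lemma}

\begin{lemma}[Spanners~\cite{ADD+93}]\label{lem:spanner}
For every integer $s\ge1$, every graph on $N$ vertices has a subgraph with $O(N^{1+1/s})$ edges in which the ends of each original edge are at most $2s-1$ hops apart. In particular, for $N\le n$, $O(N)$ edges and $2w$ hops suffice.
\end{lemma}

The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Random shifts, after~\cite{MPX13}]\label{lem:shift}
For $\gamma>0$ there is a distribution on $[0,\gamma w]$ with the following property. Let $1\le N\le n$, let $z_1,\dots,z_N$ be real, and draw $\xi_1,\dots,\xi_N$ independently from the distribution. With probability at least $1/4$, one of the numbers $z_a+\xi_a$ exceeds all the others by at least $\gamma$.
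\end{lemma}

\begin{lemma}[Two parties]\label{lem:two}
Let $x,y$ be independent standard Gaussian vectors. Let $\Pi$ be a finite-valued function of $(x,y)$ whose level sets are rectangles $\{x\in S,\ y\in S'\}$. For every matrix $W$ of matching dimensions,
\[
\E\Bigl[\bigl(\E[x\mid\Pi]^\top Wy\bigr)^2\Bigr]\le2\,\|W\|_{\rm op}^2\,\Ent(\Pi).
\]
\end{lemma}

\section{Packings of Moving Cuts}

This section is purely combinatorial. We represent a moving cut by a real function on the users, which pays only for changing quickly relative to the delays.

\begin{definition}[Cost, bumps and packings]
The \emph{cost} of $g\colon V\to\R$ is
\[
\cost(g):=\sum_{e=uv\in E}\ell_e\left(|g(u)-g(v)|-\frac{\tau_e}{4T}\right)_+ .
\]
A \emph{bump} is a function $\psi\colon V\to[0,1]$. A \emph{$\kappa$-packing} is a finite family of bumps with pairwise disjoint supports, each of cost at most $\kappa$. It \emph{separates} two users if one of its bumps equals $1$ at one of them and $0$ at the other.
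\end{definition}

Composing $g$ with a $1$-Lipschitz map does not increase its cost. Moreover,
\begin{equation}\label{eq:min}
\cost(\min(g,g'))\le\cost(g)+\cost(g'),
\end{equation}
because along a link the minimum changes by at most the larger of the two changes. From now on, let
\[
T':=24w^3T,\qquad H:=3w^3 .
\]

\begin{theorem}[Separating all poorly connected pairs]\label{thm:packing}
For every $\lambda>0$ there is a collection of at most $3w^3$ packings, each a $36w^5\lambda$-packing, such that every pair $j\ne k$ with $\lambda_{T'}(j,k)\le\lambda$ is separated by one of them.
\end{theorem}

We first treat a single pair, by duality.

\begin{lemma}[One pair]\label{lem:dual}
If $\lambda_{T'}(j,k)\le\lambda$, there are $f_j,f_k\colon V\to[0,H]$ with disjoint supports, each of cost at most $2H\lambda$, such that $f_j(j)=f_k(k)=H$.
\end{lemma}

\begin{proof}
By linear programming duality, there are $y_e\ge0$ with $\sum_e\ell_ey_e\le\lambda$ such that every $j$--$k$ path of delay at most $T'$ has $y$-length at least $1$. Let $f(v)$ be $2H$ times the distance from $j$ to $v$ for the lengths $y_e+\tau_e/T'$. Then $f(j)=0$ and $f(k)\ge2H$. Along a link $e$, the function $f$ changes by at most $2Hy_e+\tau_e/(4T)$, so $\cost(f)\le2H\lambda$. Take $f_j:=(H-f)_+$ and $f_k:=\min(H,(f-H)_+)$.
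\end{proof}

The next lemma turns overlapping functions into disjoint bumps. Its loss in height is additive, which is what allows us to use it at $w$ successive levels.

\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $g_1,\dots,g_N\colon V\to\R$, with $N\le n$, have cost at most $\kappa$, where $\kappa>0$. Let $S\subseteq V$ and $\theta\in\R$ satisfy $\max_ag_a(v)\ge\theta$ for all $v\in S$. Then there are at most $3w^2$ packings, each a $6w\kappa$-packing, with the following property. For every $v\in S$, one of them contains a bump $\psi$ such that
\[
\psi(v)=1\qquad\text{and}\qquad\supp\psi\subseteq\{g_a\ge\theta-3w^2\}\ \text{ for some }a.
\]
\end{lemma}

\begin{proof}
Draw shifts $\xi_a\in[0,2w]$ from Lemma~\ref{lem:shift} with $\gamma=2$. Put $\phi_a:=g_a+\xi_a$ for $a\ge1$, and let $\phi_0$ be the constant $\theta-2$. For $a\ge1$ define
\[
\psi_a:=\min\left(1,\ \tfrac12\Bigl(\phi_a-\max_{0\le b\le N,\ b\ne a}\phi_b\Bigr)_+\right).
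\]
These bumps have disjoint supports. On $\supp\psi_a$ we have $\phi_a>\phi_0$, and so $g_a\ge\theta-3w$. At $v\in S$, the largest $\phi_a$ exceeds $\phi_0$ by at least $2$. Hence, with probability at least $1/4$, some $\psi_a(v)$ equals $1$.

We claim that, whatever the shifts,
\begin{equation}\label{eq:total}
\sum_a\cost(\psi_a)\le\sum_a\cost(g_a)\le N\kappa.
\end{equation}
Fix a link $e=uv$ and let $\Delta:=\max_a|g_a(u)-g_a(v)|$. Each $\psi_a$ changes by at most $\Delta$ along $e$. If $\psi_a(u)>0$ and $\psi_b(v)>0$ with $a\ne b$, then
\[
\psi_a(u)+\psi_b(v)\le\tfrac12\bigl(\phi_a(u)-\phi_b(u)+\phi_b(v)-\phi_a(v)\bigr)\le\Delta.
\]
At most one bump is positive at each end, so in all cases $\sum_a|\psi_a(u)-\psi_a(v)|\le\Delta$. The map $x\mapsto(x-\tau_e/(4T))_+$ is nondecreasing and superadditive on $[0,\infty)$. Therefore $e$ contributes at most $\ell_e(\Delta-\tau_e/(4T))_+$ to the first sum in~\eqref{eq:total}, and it contributes at least that much to the second. This proves the claim.

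Make $3w$ independent draws. Since $n(3/4)^{3w}<1$, we can fix them so that every $v\in S$ has $\psi_a(v)=1$ for some $a$ in some draw. Call an index $a$ \emph{expensive} if its $3w$ bumps have total cost above $6w\kappa$. By~\eqref{eq:total}, at most $N/2$ indices are expensive. Discarding their bumps leaves $3w$ packings, each a $6w\kappa$-packing.

Let $S'$ be the set of users in $S$ at which no retained bump equals $1$. Each of them lies in the support of a discarded bump, so it satisfies $g_a\ge\theta-3w$ for an expensive $a$. Repeat the construction with the expensive functions, the set $S'$, and the height $\theta-3w$. After at most $w$ stages no function is left, and hence no user is left. The total loss in height is at most $3w^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
For $0\le i\le w-1$, let $\theta_i:=H-3w^2i>0$ and
\begin{align*}
\mathcal{F}_i&:=\bigl\{g\colon V\to[0,H]\ :\ \cost(g)\le2iH\lambda,\ \ |\supp g|\le n/2^i\bigr\},\\
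S_i&:=\bigl\{v\in V\ :\ g(v)\ge\theta_i\text{ for some }g\in\mathcal{F}_i\bigr\}.
\end{align*}
The constant function $H$ shows that $S_0=V$. Since $2^{w-1}>n$, the set $S_{w-1}$ is empty. For each nonempty $S_i$, choose one witness $g\in\mathcal{F}_i$ per user. Apply Lemma~\ref{lem:uncross} to these witnesses with $S=S_i$, $\theta=\theta_i$ and $\kappa=2wH\lambda$. Altogether this gives at most $3w^3$ packings, whose bumps cost at most $12w^2H\lambda=36w^5\lambda$.

Let $\lambda_{T'}(j,k)\le\lambda$. Take the largest $i$ for which $S_i$ contains $j$ or $k$, and say $j\in S_i$. Then $i\le w-2$. One of our bumps $\psi$ has $\psi(j)=1$ and $\supp\psi\subseteq\{g\ge\theta_{i+1}\}$ for some $g\in\mathcal{F}_i$. We show that $\psi(k)=0$.

If not, $g$ is at least $\theta_{i+1}$ at both $j$ and $k$. Take $f_j,f_k$ from Lemma~\ref{lem:dual}. By~\eqref{eq:min}, the functions $\min(g,f_j)$ and $\min(g,f_k)$ cost at most $2(i+1)H\lambda$. Their supports are disjoint subsets of $\supp g$, so one of the two functions belongs to $\mathcal{F}_{i+1}$. The first is at least $\theta_{i+1}$ at $j$, and the second is at least $\theta_{i+1}$ at $k$. Thus $j$ or $k$ lies in $S_{i+1}$, contrary to the choice of $i$.
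\end{proof}

\section{Necessity}

This section proves Theorem~\ref{thm:lower}. We first show that the output of a protocol has little correlation with inner products between poorly connected users. We then show that a successful test must have large correlations at some value of $\mean$.

Consider any $(\bm\ell,T)$-protocol, with any coins, run on independent standard Gaussian inputs $Z_k\in\R^d$. Let $Y\in\{0,1\}$ be its output, with $1$ meaning rejection, and define
\[
\rho_{jk}:=\E\Bigl[Y\bigl(\langle Z_j,Z_k\rangle-d\,\mathbf{1}_{j=k}\bigr)\Bigr].
\]

\begin{lemma}[One packing]\label{lem:onepacking}
For every $\kappa$-packing, the sum of $\rho_{jk}^2$ over all pairs that it separates is $O(w(1+\kappa))$.
\end{lemma}

Note that the bound does not grow with the number of bumps.

\begin{proof}
Let the bumps be $\psi_1,\dots,\psi_N$. Let $A_a:=\{\psi_a=1\}$, and let $A_0$ be the set where all bumps vanish. It suffices to prove, for every $\kappa$-packing, that
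\begin{equation}\label{eq:sigma}
\sigma:=\sum_{a=1}^N\sum_{j\in A_a}\sum_{k\in A_0}\rho_{jk}^2=O(w(1+\kappa)).
\end{equation}
Indeed, keep each bump independently with probability $1/2$, and apply~\eqref{eq:sigma} to the resulting packing. Suppose $\psi_a(j)=1$ and $\psi_a(k)=0$. At most one other bump is positive at $k$, so the pair appears in the sum with probability at least $1/4$. Taking expectations gives the lemma.

Write $x_a:=(Z_j)_{j\in A_a}$ and $y:=(Z_k)_{k\in A_0}$. Draw $\theta$ uniformly from $(1/4,3/4)$, independently of everything else. Let $\omega$ consist of $\theta$, all coins, and the inputs of the users outside $A_0\cup\dots\cup A_N$. It is independent of $(x_1,\dots,x_N,y)$.

\paragraph{Step 1: simulation by a star.}
Fix $\omega$. Put $s(t):=(T-t)/(4T)$ and define the following subsets of $V\times\{0,\dots,T\}$:
\[
\cI_a:=\{(v,t):\psi_a(v)>\theta-s(t)\},\qquad
\cO_a:=\{(v,t):\psi_a(v)\le\theta+s(t)\},\qquad
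\cO:=\bigcap_a\cO_a .
\]
Each of them is closed under decreasing $t$, and $\cI_a\cup\cO_a$ is the whole space. Since $\theta-s(t)>0$, the set $\cI_a$ involves only users in $\supp\psi_a$. In particular, $\cI_a\subseteq\cO_b$ for $b\ne a$. Since $\theta+s(t)<1$, the set $\cO$ involves no user of $A_1,\dots,A_N$.

So a player $a$ who holds $x_a$ knows all inputs involved in $\cI_a$, and a coordinator who holds $y$ knows all inputs involved in $\cO$. They simulate the protocol on these sets, one time step after another. View a string as going from $(u,t)$ to $(v,t+\tau_{uv})$, and ignore strings that arrive after time $T$. Call a string \emph{incoming for $a$} if it enters $\cI_a$ from outside $\cI_a$, and \emph{outgoing for $a$} if it enters $\cO_a$ from outside $\cO_a$.

At each step, player $a$ first reports its outgoing strings to the coordinator. It knows them, since they start in $\cI_a$. These reports include every string that enters $\cO$ from outside. The coordinator then gives player $a$ its incoming strings. It knows them too: such a string starts either in $\cO$, or outside $\cO_b$ for some $b\ne a$, and in the second case it is outgoing for $b$. By induction on time, every party has what it needs to continue. At the end, if $(r,T)\notin\cO$, the player who simulates $(r,T)$ reports $Y$.

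Let $\Pi_a$ be the transcript between player $a$ and the coordinator, and let $\Pi:=(\Pi_1,\dots,\Pi_N)$. Then $Y$ is a function of $(\Pi,y)$. Let $S_a(\pi_a)$ be the set of inputs $x_a$ on which player $a$ sends its part of $\pi_a$ when it receives the coordinator's part. By the rectangle property of deterministic protocols:
\begin{itemize}
\item the event $\Pi_a=\pi_a$ is the product of $S_a(\pi_a)$ and a set of values of the remaining inputs;
\item the event $\Pi=\pi$ is the product of $S_1(\pi_1),\dots,S_N(\pi_N)$ and a set of values of $y$.
\end{itemize}
Consequently, the $x_a$ are independent given $(\Pi,y)$, and $\E[x_a\mid\Pi,y]=\E[x_a\mid\Pi_a]$.

\paragraph{Step 2: the transcripts are short.}
A string sent from $u$ to $v$ along $e$ at time $t$ is incoming for $a$ only if
\[
\psi_a(u)+s(t)\le\theta<\psi_a(v)+s(t)-\frac{\tau_e}{4T},
\]
and is outgoing for $a$ only if
\[
\psi_a(v)-s(t)+\frac{\tau_e}{4T}\le\theta<\psi_a(u)-s(t).
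\]
At most one of these two intervals is nonempty. Over the choice of $\theta$, the string therefore appears in $\Pi_a$ with probability at most $2(|\psi_a(u)-\psi_a(v)|-\tau_e/(4T))_+$. The execution of the original protocol does not depend on $\theta$. So the expected number of bits in $\Pi_a$, counting $Y$, is at most $2\kappa+1$. Listing each bit with its sender, receiver and time gives a prefix-free description of $\Pi_a$. It uses $O(w)$ binary symbols per listed bit, plus an end marker. Hence
\begin{equation}\label{eq:entropy}
\Ent(\Pi_a\mid\omega)=O(w(1+\kappa)).
\end{equation}

\paragraph{Step 3: orthogonality.}
Let $W_a:=(\rho_{jk})_{j\in A_a,\,k\in A_0}\otimes\mathbb{I}_d$ and $U_a:=x_a^\top W_ay$. Then
\[
\sigma=\E\Bigl[Y\sum_aU_a\Bigr],\qquad\sum_a\|W_a\|_{\rm op}^2\le\sigma .
\]
By Step 1,
\[
\hat U_a:=\E[U_a\mid\Pi,y,\omega]=\E[x_a\mid\Pi_a,\omega]^\top W_ay .
\]
For $a\ne b$, conditional independence gives $\E[\hat U_a\hat U_b]=\E[U_aU_b]=0$. For each value of $\omega$, apply Lemma~\ref{lem:two} to $\Pi_a$, with $x_a$ on one side and all remaining inputs on the other, extending $W_a$ by zeros. Using~\eqref{eq:entropy}, we obtain
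\[
\sigma^2=\E\Bigl[Y\sum_a\hat U_a\Bigr]^2\le\sum_a\E[\hat U_a^2]\le\sum_a2\|W_a\|_{\rm op}^2\Ent(\Pi_a\mid\omega)\le O(w(1+\kappa))\cdot\sigma .
\]
This proves~\eqref{eq:sigma}.
\end{proof}

Summing Lemma~\ref{lem:onepacking} over the packings of Theorem~\ref{thm:packing} gives the following inequality.

\begin{theorem}[Level-two inequality for networks]\label{thm:leveltwo}
For every $(\bm\ell,T)$-protocol on independent standard Gaussian inputs, and every $\lambda\ge1$,
\[
\sum_{j\ne k\,:\ \lambda_{T'}(j,k)\le\lambda}\rho_{jk}^2=O(w^9\lambda).
\]
\end{theorem}

The dimension has played no role so far. The same proof works with $\lceil\log_2(8nT)\rceil$ in place of $w$ throughout, so the bound is dimension-free. We now apply it to testing.

\begin{theorem}[Theorem~\ref{thm:lower}, restated]
If some $(\bm\ell,T)$-protocol tests at distance $\eps$, even with unlimited public coins, then $\Lambda(Cw^{10}\bm\ell,Cw^3T)\ge d^2/\eps^4$.
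\end{theorem}

\begin{proof}
Let $\varphi(\mean)$ be the probability of rejection. It is smooth, being a Gaussian average of a bounded function. The function $\varphi(\mean)-\|\mean\|_2^2/(2\eps^2)$ is at most $1/10$ at the origin and at least $4/10$ on the sphere of radius $\eps$. Its minimum over the ball is thus attained at an interior point $\mean_*$, where its Hessian is positive semidefinite. Taking traces,
\[
\tr\nabla^2\varphi(\mean_*)\ge d/\eps^2 .
\]
At $\mean_*$, regard the protocol as acting on the standard Gaussians $Z_k=X_k-\sqrt{m_k}\,\mean_*$, and define $\rho_{jk}$ accordingly. The output does not depend on inputs outside $V_T$. Differentiating the Gaussian density twice gives
\begin{equation}\label{eq:laplace}
\frac d{\eps^2}\le\tr\nabla^2\varphi(\mean_*)
=\E\Bigl[Y\Bigl(\Bigl\|\sum_{k\in V_T}\sqrt{m_k}Z_k\Bigr\|_2^2-d\sum_{k\in V_T}m_k\Bigr)\Bigr]
=\sum_{j,k\in V_T}\sqrt{m_jm_k}\,\rho_{jk}.
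\end{equation}
All the remaining sums are over $V_T$.

The variables $\langle Z_j,Z_k\rangle$ for $j<k$, together with the variables $\|Z_k\|_2^2-d$, are centred and pairwise orthogonal. Their variances are $d$ and $2d$ respectively. By Bessel's inequality,
\[
\frac1d\sum_{j,k}\rho_{jk}^2\le2\Var(Y)\le\frac12 .
\]
Two distinct users of $V_T$ are joined by a path of delay at most $2T$, so $\lambda_{T'}(j,k)\ge1$. Split the range $[1,d]$ into at most $w$ dyadic intervals, and apply Theorem~\ref{thm:leveltwo} to each. With $\beta:=Cw^{10}$ and $C$ large enough, this gives
\[
\sum_{j\ne k\,:\ \lambda_{T'}(j,k)\le d}\frac{\rho_{jk}^2}{\beta\,\lambda_{T'}(j,k)}\le\frac12 .
\]
Adding the last two bounds, $\sum_{j,k}\rho_{jk}^2/\min(\beta\lambda_{T'}(j,k),d)\le1$. By~\eqref{eq:laplace} and Cauchy--Schwarz,
\[
\frac{d^2}{\eps^4}\le\sum_{j,k\in V_T}m_jm_k\min\bigl(\beta\lambda_{T'}(j,k),d\bigr)\le\Lambda(\beta\bm\ell,T')\le\Lambda(Cw^{10}\bm\ell,Cw^3T).\qedhere
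\]
\end{proof}

\section{Sufficiency}

We turn to Theorem~\ref{thm:upper}. The flows in the definition of $\Lambda$ cannot in general be routed simultaneously. Instead, the users add up coordinates of their data along trees. The square of such a sum contains the products of all pairs of its terms, so a single tree serves all of its pairs at once.

Fix $\lambda\ge1$, and call a pair $(j,k)$ \emph{good} if $\lambda_T(j,k)\ge\lambda$. This includes all pairs with $j=k$. We first connect all good pairs cheaply.

\begin{lemma}[A cheap subnetwork]\label{lem:connect}
Give each link a price $p_e>0$, and let $B:=\frac1\lambda\sum_e\ell_ep_e$. There is a set $F\subseteq E$ of total price $O(wB)$ in which every good pair is joined by a path of delay $O(w^2T)$.
\end{lemma}

\begin{proof}
An \emph{$(x,z)$-walk} is a walk of delay at most $x$ and price at most $z$. For a good pair $j\ne k$, let $\pi(j,k)$ be the least price of a $j$--$k$ path of delay at most $T$. Averaging over a flow of value $\lambda$ shows that $\pi(j,k)\le B$.

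For $0\le i\le\log_2n$, let $\delta_i:=2^iB/n$, and let $N_i(v)$ be the set of users reachable from $v$ by a $(T,\delta_i)$-walk. Call $v$ \emph{$i$-active} if it belongs to a good pair with $\pi>\delta_i$. For such a $v$, follow any path of that pair's flow from $v$ until its price first exceeds $\delta_i$. Every link traversed has an end in $N_i(v)$. Averaging over the flow,
\[
\sum_{e\text{ with an end in }N_i(v)}\ell_ep_e\ge\lambda\delta_i .
\]
Let $K_i$ be a maximal set of $i$-active users whose sets $N_i(v)$ are pairwise disjoint. A link touches at most two of these sets, so $|K_i|\le2B/\delta_i$. By maximality, each $i$-active $v$ is joined to some $v_i\in K_i$ by a $(2T,2\delta_i)$-walk.

Set $K_{-1}:=V$. For each level $i\ge0$, form an auxiliary graph on $K_{i-1}\cup K_i$, in which two users are adjacent if a $(5T,6\delta_i)$-walk joins them. It has at most $6B/\delta_i$ vertices. Take a spanner of it from Lemma~\ref{lem:spanner}, and add to $F$ one such walk for each spanner edge. This costs $O(B)$ per level, and $O(wB)$ in total. The ends of every auxiliary edge are then within delay $10wT$ in $F$.

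Let $j\ne k$ be a good pair. If $\pi(j,k)\le\delta_0$, it is an auxiliary edge at level $0$. Otherwise $\delta_i<\pi(j,k)\le2\delta_i$ for some level $i$, and both users are active at levels $0,\dots,i$. In the sequence
\[
j,\ j_0,\ \dots,\ j_i,\ k_i,\ \dots,\ k_0,\ k,
\]
consecutive users are equal or form an auxiliary edge. The sequence has $O(w)$ terms, which proves the lemma.
\end{proof}

For $P\subseteq V$, write $M_P:=\sum_{k\in P\cap V_T}m_k$. Let $q_\lambda$ be the sum of $m_jm_k$ over the ordered good pairs in $V_T$.

\begin{lemma}[Many shallow forests]\label{lem:forests}
For every positive integer $L\le2w\lambda$, there are rooted spanning forests $\mathcal{P}_1,\dots,\mathcal{P}_L$ of $G$ such that:
\begin{enumerate}
\item every user is within delay $O(w^3T)$ of its root, along its tree;
\item every link $e$ belongs to $O(w^2\ell_e)$ of the forests;
\item $\sum_{P\in\mathcal{P}_i}M_P^2\ge q_\lambda/4$ for every $i$, where $P$ ranges over the vertex sets of the trees.
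\end{enumerate}
\end{lemma}

\begin{proof}
We choose subnetworks $F_1,\dots,F_L$ one after another. If $e$ has been used $x_e$ times so far, give it the price $p_e:=\exp(x_e/\ell_e)/\ell_e$, and take the next subnetwork $F$ from Lemma~\ref{lem:connect}. The potential $\Phi:=\sum_e\exp(x_e/\ell_e)$ equals $\lambda B$. Since $\ell_e\ge1$, it increases by at most $2\sum_{e\in F}p_e=O(w\Phi/\lambda)$. After $L$ steps, $\Phi\le n^2\exp(O(w^2))$, and therefore $x_e=O(w^2\ell_e)$.

It remains to find a forest inside each $F=F_i$. Let $\dist$ be the delay distance in $F$, and let $D=O(w^2T)$ be a positive bound on the distance of every good pair. Draw a shift $\xi_u$ for every user from Lemma~\ref{lem:shift}, with $\gamma=3D$. Assign $v$ to the user $u$ in its component that maximizes $\xi_u-\dist(u,v)$, breaking ties by a fixed order on $V$. By the triangle inequality, every user on a shortest path from $v$ to $u$ is also assigned to $u$. So each nonempty class is spanned by a shortest-path tree rooted at its $u$. Its depth is at most $3Dw$, because $\xi_u-\dist(u,v)\ge\xi_v\ge0$.

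Let $(j,k)$ be good. With probability at least $1/4$, the winner at $j$ leads by at least $3D$, and then it also wins at $k$. Thus $\E\sum_PM_P^2\ge q_\lambda/4$, and we fix shifts that attain this bound.
\end{proof}

\begin{theorem}[Theorem~\ref{thm:upper}, restated]
There is a private-coin $(Cw^3\bm\ell,Cw^3T)$-protocol that tests at distance $\eps$ whenever $\Lambda(\bm\ell,T)\ge Cd^2/\eps^4$.
\end{theorem}

\begin{proof}
We may assume that $\Lambda(\bm\ell,T)>0$. We may also assume that $d$ is a power of two, since users can append independent standard Gaussian coordinates to their inputs. This at most doubles $d$ and does not decrease $\Lambda$.

\paragraph{Choice of scale.}
Let $\lambda$ range over the powers of two in $[1,d]$. Every nonzero $\lambda_T(j,k)$ is at least $1$, so $\Lambda(\bm\ell,T)\le2\sum_\lambda\lambda q_\lambda$. Let $w'\in[w,2w)$ be a power of two, put $L_\lambda:=\min(d,w'\lambda)$, and let $A:=\max_\lambda L_\lambda q_\lambda$. There are at most $w$ scales with $w'\lambda\le d$, and each has $\lambda q_\lambda\le A/w'$. Since $q_\lambda$ is nonincreasing, the other scales contribute at most $2dq_{\lambda_0}\le2A$ to $\sum_\lambda\lambda q_\lambda$, where $\lambda_0$ is the least of them. Hence $\Lambda(\bm\ell,T)\le6A$.

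Fix a scale $\lambda$ that attains $A$, and write $L:=L_\lambda$ and $q:=q_\lambda/4$. Then
\begin{equation}\label{eq:scale}
Lq\ge\Lambda(\bm\ell,T)/24 .
\end{equation}
Take the $L$ forests of Lemma~\ref{lem:forests}, and delete the trees with $M_P=0$.

\paragraph{The statistic.}
For an orthogonal matrix $R$, an index $i\le L$ and a tree $P\in\mathcal{P}_i$, define
\[
S_{i,P}:=\sum_{k\in P\cap V_T}\sqrt{\frac{m_k}{M_P}}\,(RX_k)_i,\qquad
\alpha_{i,P}:=\frac{\sqrt q\,M_P}{\sum_{P'\in\mathcal{P}_i}M_{P'}^2},\qquad
Q:=\sum_{i=1}^L\sum_{P\in\mathcal{P}_i}\alpha_{i,P}\,(S_{i,P}^2-1).
\]
Given $R$, the $S_{i,P}$ are independent Gaussians with variance $1$ and means $\sqrt{M_P}\,(R\mean)_i$. For each $i$ we have $\sum_P\alpha_{i,P}M_P=\sqrt q$ and $\sum_P\alpha_{i,P}^2\le1$. In particular $\alpha_{i,P}\le1$. Therefore, given $R$,
\begin{equation}\label{eq:moments}
\E[Q]=\sqrt q\sum_{i=1}^L(R\mean)_i^2,\qquad
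\Var(Q)=\sum_{i,P}\alpha_{i,P}^2\bigl(2+4M_P(R\mean)_i^2\bigr)\le2L+4\E[Q].
\end{equation}
Algorithm~\ref{alg} computes $Q$ approximately, for seven independent matrices and the same data.

\begin{algorithm}[ht]
\caption{Gaussian mean testing on a network}\label{alg}
\begin{algorithmic}[1]
\Require Forests $\mathcal{P}_1,\dots,\mathcal{P}_L$; range $K=100nd$; precision $\eta=K^{-5}$.
\State The referee draws seven independent $(d,L)$-BRHTs and sends their seeds to $V_T$ along a shortest-delay tree.
\For{each of the seven matrices $R$, each $i\le L$ and each $P\in\mathcal{P}_i$, in parallel}
\State Each $k\in P\cap V_T$ rounds its term of $S_{i,P}$ to a multiple of $\eta$. If $|(RX_k)_i|>K$, it raises an alarm and uses $0$ instead.
\State The terms are added along the tree $P$, so that the root obtains their sum $\hat S_{i,P}$.
\State The root rounds $\alpha_{i,P}(\hat S_{i,P}^2-1)$ to a multiple of $\eta$.
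\EndFor
\State Along a shortest-delay tree, the referee collects the seven totals $\hat Q$ and the OR of the alarms.
\State \Return \textsf{reject} if there is an alarm or some $\hat Q>100\sqrt L$, and \textsf{accept} otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{Resources.}
Every number sent is a multiple of $\eta$ of magnitude $K^{O(1)}$, so it takes $O(w)$ bits. The seeds also take $O(w)$ bits. A link carries seven numbers for each forest containing it, and $O(w)$ further bits in the first and last phases. This makes $O(w^3\ell_e)$ bits in all. Every remaining tree meets $V_T$, so its root is within delay $O(w^3T)$ of the referee. Each phase therefore takes time $O(w^3T)$.

Suppose there is no alarm. Then $|S_{i,P}|\le nK$ and $|\hat S_{i,P}-S_{i,P}|\le n\eta$. Since $Q$ has at most $nd$ terms, $|\hat Q-Q|\le4n^3dK\eta\le1$.

\paragraph{Case 1: $\mean=\bm0$.}
By Chebyshev's inequality, an alarm has probability at most $7nd/K^2$. By~\eqref{eq:moments}, each $Q$ exceeds $99\sqrt L$ with probability at most $2/99^2$. The referee thus rejects with probability less than $1/100$.

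\paragraph{Case 2: $\|\mean\|_2\ge\eps$.}
By Lemma~\ref{lem:brht}, with probability at least $1-(17/25)^7>0.93$, one of the seven matrices satisfies $\sum_{i\le L}(R\mean)_i^2\ge L\eps^2/(100d)$. Condition on the matrices and fix such an $R$. By~\eqref{eq:scale} and~\eqref{eq:moments}, for $C$ large enough,
\[
\E[Q]\ge\frac{\sqrt{Lq}\;\eps^2}{100d}\cdot\sqrt L\ge10^4\sqrt L .
\]
Chebyshev's inequality gives
\[
\Pr\bigl[Q\le101\sqrt L\bigr]\le\frac{4\,(2L+4\E[Q])}{\E[Q]^2}<\frac1{100}.
\]
If $Q>101\sqrt L$, the referee rejects, whether or not there is an alarm. It therefore rejects with probability at least $0.92$.
\end{proof}

\section{Putting it all together: Corollaries~\ref{cor:cuts} and~\ref{cor:rounds}}

\begin{proof}[Proof of Corollary~\ref{cor:cuts}]
Let $T_0:=\sum_e\tau_e$, and let $\Lambda_\infty$ be the sum under the square root. For any deadline at least $T_0$, every simple path is allowed and every user can reach the referee. By the max-flow min-cut theorem, $\Lambda$ then equals $\Lambda_\infty$. Multiplying all budgets by $\beta\ge1$ multiplies $\Lambda$ by at most $\beta$. Theorem~\ref{thm:lower} thus gives $Cw^{10}\Lambda_\infty\ge d^2/\eps_\star^4$.

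Conversely, let $\ell'_e:=\lfloor\ell_e/(Cw^3)\rfloor$. This is a positive integer and is at least $\ell_e/(2Cw^3)$, so $\Lambda(\bm\ell',T_0)\ge\Lambda_\infty/(2Cw^3)$. Theorem~\ref{thm:upper}, applied to $(\bm\ell',T_0)$, yields an $(\bm\ell,T)$-protocol and shows that $\eps_\star^4=O(w^3d^2/\Lambda_\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
A protocol with $T$ rounds is a $(2T\bm b,T)$-protocol. If it tests at distance $\eps$, then Theorem~\ref{thm:lower} and monotonicity show that $T_\star$ exists and is at most $2Cw^{10}T$. Either $T\ge T_\star$ or $w=O(\log(ndT_\star))$, and the lower bound follows in both cases.

For the upper bound, run Algorithm~\ref{alg} with $T=T_\star$ and $\bm\ell=T\bm b$. It tests at distance $C\eps$, and we only need to respect the limit on bits per round. We use random starting times, as in~\cite{LMR94}. The summation in one forest takes $O(w^3T)$ steps. It sends one packet of $O(w)$ bits over each link of the forest, at a predetermined step. Start each forest at an independent uniform time in $\{1,\dots,w^3T\}$. Link $e$ lies in $O(w^2b_eT)$ forests, so the number of packets on it at a given step is a sum of independent indicators with mean $O(b_e)$. By a Chernoff bound and a union bound over links and steps, some choice of starting times makes all these numbers $O(wb_e)$. Fix this choice in advance. Every step, including those of the first and last phases, can now be carried out in $O(w^2)$ rounds. The total is $O(w^5T)$.
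\end{proof}

\begin{remark}[The grid]\label{rem:grid}
Let $\eps\le1$. Place the referee at the centre of a square grid whose side is a large enough constant times $d/\eps$, and let $m_k=b_e=1$. As long as $T$ is at most half the side, $|V_T|=\Theta(T^2)$. With budgets $T\bm b$, every pair of distinct users has $\lambda_T\le4T$, and every pair within distance $T$ has $\lambda_T\ge T$. Hence
\[
\Lambda(T\bm b,T)=\Theta\bigl(dT^2+T^4\min(T,d)\bigr),
\qquad\text{so}\qquad
T_\star=\Theta\left(\frac{d^{2/5}}{\eps^{4/5}}+\frac{d^{1/4}}{\eps}\right).
\]
\end{remark}

\begin{thebibliography}{DHK+12}
\small

\bibitem[AAB04]{AAB04} B.~Awerbuch, Y.~Azar, and Y.~Bartal. On-line generalized Steiner problem. \emph{Theoretical Computer Science}, 2004.

\bibitem[ACT20]{ACT20} J.~Acharya, C.~L. Canonne, and H.~Tyagi. Distributed signal detection under communication constraints. In \emph{COLT}, 2020.

\bibitem[ADD+93]{ADD+93} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete \& Computational Geometry}, 1993.

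\bibitem[BGW20]{BGW20} M.~Braverman, S.~Garg, and D.~P. Woodruff. The coin problem with applications to data streams. In \emph{FOCS}, 2020.

\bibitem[CLLR17]{CLLR17} A.~Chattopadhyay, M.~Langberg, S.~Li, and A.~Rudra. Tight network topology dependent bounds on rounds of communication. In \emph{SODA}, 2017.

\bibitem[CN26]{CN26} C.~L. Canonne and Nimitt. Distributed Gaussian mean testing under communication constraints: messages, samples, and coins. arXiv:2605.29426, 2026.

\bibitem[DHK+12]{DHK+12} A.~Das Sarma, S.~Holzer, L.~Kor, A.~Korman, D.~Nanongkai, G.~Pandurangan, D.~Peleg, and R.~Wattenhofer. Distributed verification and hardness of distributed approximation. \emph{SIAM Journal on Computing}, 2012.

\bibitem[DLVV19]{DLVV19} A.~Deshmukh, J.~Liu, V.~V. Veeravalli, and G.~Verma. Information flow optimization in inference networks. arXiv:1910.11451, 2019.

\bibitem[FMO18]{FMO18} O.~Fischer, U.~Meir, and R.~Oshman. Distributed uniformity testing. In \emph{PODC}, 2018.

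\bibitem[GH61]{GH61} R.~E. Gomory and T.~C. Hu. Multi-terminal network flows. \emph{Journal of the SIAM}, 1961.

\bibitem[HLPS19]{HLPS19} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019. arXiv:1901.09100.

\bibitem[HWZ20]{HWZ20} B.~Haeupler, D.~Wajc, and G.~Zuzic. Network coding gaps for completion times of multiple unicasts. In \emph{FOCS}, 2020.

\bibitem[HWZ21]{HWZ21} B.~Haeupler, D.~Wajc, and G.~Zuzic. Universally-optimal distributed algorithms for known topologies. In \emph{STOC}, 2021. arXiv:2104.03932.

\bibitem[Isa51]{Isa51} S.~L. Isaacson. On the theory of unbiased tests of simple statistical hypotheses specifying the values of two or more parameters. \emph{Annals of Mathematical Statistics}, 1951.

\bibitem[LMR94]{LMR94} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 1994.

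\bibitem[MPX13]{MPX13} G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

\bibitem[PST95]{PST95} S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Mathematics of Operations Research}, 1995.

\bibitem[ST04]{ST04} Z.~Svitkina and \'E.~Tardos. Min-max multiway cut. In \emph{APPROX}, 2004.

\bibitem[SVZ23]{SVZ23} B.~Szab\'o, L.~Vuursteen, and H.~van Zanten. Optimal high-dimensional and nonparametric distributed testing under communication constraints. \emph{Annals of Statistics}, 2023. arXiv:2202.00968.

\bibitem[SY26]{SY26} P.~Sawettamalya and H.~Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.

\bibitem[XR17]{XR17} A.~Xu and M.~Raginsky. Information-theoretic lower bounds for distributed function computation. \emph{IEEE Transactions on Information Theory}, 2017.

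\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $\xi'_a$ be independent exponential variables of mean $\gamma$, and set $\xi_a:=\min(\xi'_a,\gamma w)$. For every real $x$,
\[
\Pr[\xi'_a\ge x+\gamma]\ge e^{-1}\Pr[\xi'_a\ge x].
\]
Condition on all shifts but the $a$-th. The inequality shows that the probability that $z_a+\xi'_a$ leads by $\gamma$ is at least $e^{-1}$ times the probability that it is the largest. Summing over $a$, some index leads by $\gamma$ with probability at least $e^{-1}$. The truncation changes a shift with probability at most $ne^{-w}\le e^{-3}$, and $e^{-1}-e^{-3}>1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Append independent coordinates to the shorter vector, and zeros to $W$, so that $x,y\in\R^N$. By scaling, assume $\|W\|_{\rm op}\le1$. The left-hand side is convex in $W$, and the unit ball of the operator norm is the convex hull of the orthogonal matrices. So it suffices to prove the bound $2\Ent(\Pi)$ for orthogonal $W$. Replacing $y$ by $Wy$, we may take $W=\mathbb{I}_N$.

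Let $b:=\E[x\mid\Pi]$, $\Sigma:=\operatorname{Cov}(x\mid\Pi)$ and $\Sigma':=\E[yy^\top\mid\Pi]$. Both matrices are almost surely positive definite, since the conditional laws have densities. The level sets are rectangles, so $x$ and $y$ are independent given $\Pi$. Therefore
\[
N=\E[\langle x,y\rangle^2]=\E\tr\bigl((\Sigma+bb^\top)\Sigma'\bigr)=\E\tr(\Sigma\Sigma')+\E[\langle b,y\rangle^2].
\]
Applying $z\ge1+\ln z$ to the eigenvalues of $\Sigma^{1/2}\Sigma'\Sigma^{1/2}$ gives $\tr(\Sigma\Sigma')\ge N+\ln\det\Sigma+\ln\det\Sigma'$. Thus
\[
\E[\langle b,y\rangle^2]\le-\E\bigl[\ln\det\Sigma+\ln\det\Sigma'\bigr].
\]
Let $h$ denote differential entropy. The variable $\Pi$ is a function of $(x,y)$, and Gaussians maximize entropy for a given covariance or second-moment matrix. Hence
\[
N\ln(2\pi e)-\Ent(\Pi)=h(x,y\mid\Pi)\le N\ln(2\pi e)+\tfrac12\E\bigl[\ln\det\Sigma+\ln\det\Sigma'\bigr].
\]
The last two displays give $\E[\langle b,y\rangle^2]\le2\Ent(\Pi)$.
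\end{proof}

\end{document}
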